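\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\COP}{\mathcal{COP}}
\newcommand{\cc}{\mathcal{COP}^p_3}
\newcommand{\ck}{\mathcal K}
\newcommand{\ce}{\mathcal E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On representations and properties of faces of the cone of copositive cubic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kostyukova and Tchemisova described the minimal face of the cone of copositive matrices containing a given convex set in terms of the minimal zeros of this set. We extend their theorem to copositive cubic forms in any number of variables. Using a refined notion of minimal zero together with secondary zeros, we give a finite system of multilinear equations for the minimal face and its linear span, and a formula for its dual cone that needs no closure. We also show that every copositive cubic form has non-negative Bernstein coefficients on some triangulation of the standard simplex. The degree cannot be raised further: all faces of the cone of copositive forms of degree $d$ in $p$ variables are cut out by multilinear equations if and only if $d\le3$ or $p\le 2$.
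\end{abstract}

\section{Introduction}

This work is motivated by optimization over cones of {\it copositive forms}, that is, homogeneous polynomials that are non-negative on the non-negative orthant. Degree two gives copositive matrices, and higher degrees give copositive tensors \cite{Qi}. When the Slater condition fails in such a problem, the usual optimality conditions and strong duality may fail too. One can restore them by replacing the cone with its minimal face containing all feasible values of the constraint function. For this, the face and its dual cone must be known explicitly.

For matrices, such descriptions are available. Hildebrand \cite{H} studied the minimal zeros of a copositive matrix, and Dickinson and Hildebrand \cite{DH} used them to describe its minimal face. Kostyukova and Tchemisova \cite[Theorem 4]{KT} proved that the minimal face containing a closed convex set $Q$ of copositive matrices consists of the copositive matrices $D$ with
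\begin{equation}\label{KT}
e_k^\top D\tau=0\quad\forall k\in M_Q(\tau),\ \forall\tau\in Z_Q .
\end{equation}
Here $Z_Q$ is the finite set of minimal zeros of $Q$, and $M_Q(\tau)$ collects the indices $k$ for which the equation holds throughout $Q$. They also described the dual cone of this face \cite[Theorem 3]{KT}. More recently, Nishijima and Louren\c{c}o \cite{NL} classified the faces of the cone of quadratic forms that are non-negative on a second-order cone.

Less is known in degree three. Ando \cite{An} studied the extreme copositive cubic forms in three variables. Ahmadi and Zhang \cite{AZ} characterized the unconstrained local minima of cubic polynomials. The zero set of a cubic form that is non-negative on a polyhedral cone is a finite union of polyhedral cones, see \cite[Lemma 3.2]{CIP}. Simplicial partitions certify strict copositivity of matrices and tensors \cite{BD,CHQ}, but Sloth \cite{S} found a non-negative quartic, with one zero, for which no partition gives a certificate. We know of no earlier description of the faces of the cubic cone for an arbitrary number of variables.

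The description (\ref{KT}) is exact, so we improve it by enlarging its range of validity. Our goals are:

\vspace{1mm}
$\bullet$ to define finite sets of minimal zeros $\tau$ and minimal secondary zeros $\nu$ for a convex set of copositive cubic forms;

$\bullet$ to prove that the minimal face containing this set, and its span, are given by explicit equations $D(\tau,\nu,e_k)=0$ (Theorem \ref{main}, our main result, which contains (\ref{KT}) as a special case);

$\bullet$ to represent this face through Bernstein coefficients and to describe its dual cone without a closure operation (Theorems \ref{bern} and \ref{dual});

$\bullet$ to show that no description by such equations exists in degree four or higher with at least three variables (Theorem \ref{sharp}).
\vspace{2mm}

Section \ref{S2} introduces the zeros and their basic properties. Section \ref{S3} proves the estimate on which the main results rest. Sections \ref{S4} and \ref{S5} treat representations of a face and of its dual cone. Section \ref{S6} gives the minimal face and some consequences, section \ref{S7} deals with higher degrees, and section \ref{S8} concludes.

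\section{Notation, definitions, and preliminary results}\label{S2}

Let $p>1$ and $d>1$ be integers, $P:=\{1,\dots,p\}$, let $e_k$, $k\in P$, be the standard basis of $\R^p$, and $\mathbf e:=(1,\dots,1)^\top$. For $t\in\R^p_+$ and $I\subset P$, put
\begin{gather*}
P_+(t):=\{k\in P:t_k>0\},\qquad \R^I_+:=\{t\in\R^p_+:P_+(t)\subset I\},\\
T:=\{t\in\R^p_+:\mathbf e^\top t=1\},\qquad T(I):=T\cap\R^I_+ .
\end{gather*}
The symbol $\subset$ allows equality, and $\cone\mathcal B$ is the set of finite non-negative combinations of elements of $\mathcal B$.

Let $\mathcal S_d(p)$ be the space of symmetric $d$-linear forms on $\R^p$. We identify $D\in\mathcal S_d(p)$ with the polynomial $D(t):=D(t,\dots,t)$ and set
$$\COP^p_d:=\{D\in\mathcal S_d(p):D(t)\ge0\ \forall t\in T\}.$$
Thus $\COP^p_2$ is the cone of copositive matrices. We equip $\mathcal S_3(p)$ with the entrywise inner product $\bullet$. The symmetrization of $u\otimes v\otimes w$ is denoted by $[u,v,w]$, so that $[u,v,w]\bullet D=D(u,v,w)$, and $[t]:=[t,t,t]$.

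A {\it face} of a convex cone $C$ is a non-empty convex subcone $F$ such that $B,D\in C$ and $B+D\in F$ imply $B,D\in F$. It is standard that the minimal face containing a non-empty convex set $Q\subset C$ is
\begin{equation}\label{dom}
\face(Q,C)=\{D\in C:\gamma A-D\in C\text{ for some }\gamma>0\},
\end{equation}
where $A$ is any point of $\relint Q$.

\begin{lemma}\label{signs}
Let $D\in\cc$, $t\in T$, and $D(t)=0$. Let $M\subset P$ satisfy $D(t,t,e_k)=0$ for all $k\in M$, and let $v\in\R^M_+$. Then
\begin{enumerate}
\item[(i)] $D(t,t,e_k)\ge0$ for all $k\in P$, with equality for $k\in P_+(t)$;
\item[(ii)] $D(t,v,v)\ge0$;
\item[(iii)] if $D(t,v,v)=0$, then $D(t,v,e_k)\ge0$ for all $k\in M$, with equality for $k\in P_+(v)$.
\end{enumerate}
\end{lemma}
{\bf Proof.} Let $s\downarrow0$ successively in
\begin{align*}
0&\le D(t+se_k)=3sD(t,t,e_k)+O(s^2),\\
0&\le D(t+sv)=3s^2D(t,v,v)+s^3D(v),\\
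0&\le D(t,v+se_k,v+se_k)=2sD(t,v,e_k)+O(s^2).
\end{align*}
The third line uses (ii) and the hypothesis of (iii). Small negative $s$ are also allowed in the first line if $k\in P_+(t)$, and in the third if $k\in P_+(v)$. This gives the equalities. $\blacksquare$

\vspace{2mm}
From now on, $Q$ is a non-empty convex subset of $\cc$, not necessarily closed. Define successively
\begin{equation}\label{sets}
\begin{aligned}
T_0(Q)&:=\{t\in T:D(t)=0\ \forall D\in Q\},\\
M_Q(t)&:=\{k\in P:D(t,t,e_k)=0\ \forall D\in Q\},\\
T_0(Q,t)&:=\{v\in T(M_Q(t)):D(t,v,v)=0\ \forall D\in Q\},\\
M_Q(t,v)&:=\{k\in M_Q(t):D(t,v,e_k)=0\ \forall D\in Q\},
\end{aligned}
\end{equation}
where $t\in T_0(Q)$ in the last three lines and $v\in T_0(Q,t)$ in the last. The elements of $T_0(Q)$ are the {\it zeros} of $Q$, and those of $T_0(Q,t)$ are its {\it secondary zeros at} $t$. By Lemma \ref{signs},
\begin{equation}\label{incl}
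P_+(t)\subset M_Q(t),\quad P_+(v)\subset M_Q(t,v),\quad t\in T_0(Q,t),\quad M_Q(t,t)=M_Q(t).
\end{equation}

\begin{definition}\label{min}
A zero $\tau$ of $Q$ is minimal if no zero $t\ne\tau$ satisfies both $P_+(t)\subset P_+(\tau)$ and $M_Q(t)\supset M_Q(\tau)$. A secondary zero $\nu\in T_0(Q,t)$ is minimal if no $v\in T_0(Q,t)$, $v\ne\nu$, satisfies $P_+(v)\subset P_+(\nu)$.
\end{definition}

Let $Z_Q$ be the set of minimal zeros and $Z_Q(t)$ the set of minimal secondary zeros at $t$. Distinct minimal zeros have distinct pairs $P_+(\tau)\subset M_Q(\tau)$, so $|Z_Q|\le3^p$. Similarly, $|Z_Q(t)|\le2^p$. The condition on $M_Q$ is absent from the definition for matrices, but it cannot be dropped here (Remark \ref{example}).

The next lemma extends the decomposition into minimal zeros from \cite{H,KT}. As in \cite{AZ}, we restrict a cubic to a line.

\begin{lemma}\label{decomp}
Let $t\in T_0(Q)$. Then
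\begin{enumerate}
\item[(i)] $t$ is a convex combination of vectors $\tau\in Z_Q$ with $M_Q(\tau)\supset M_Q(t)$;
\item[(ii)] every $v\in T_0(Q,t)$ is a convex combination of vectors $\nu\in Z_Q(t)$ with $M_Q(t,\nu)\supset M_Q(t,v)$.
\end{enumerate}
\end{lemma}
{\bf Proof.} (i) We use induction on $|P_+(t)|$. There is nothing to prove if $t$ is minimal. Otherwise, choose a zero $t'\ne t$ with $P_+(t')\subset P_+(t)$ and $M_Q(t')\supset M_Q(t)$, and put $t(s):=t+s(t'-t)$. Then $\{s:t(s)\in T\}=[a,b]$ with $a<0$ and $b\ge1$. The supports of $t(a)$ and $t(b)$ are proper subsets of $P_+(t)$.

Let $D\in Q$. The vector $t'-t$ is supported in $M_Q(t)\subset M_Q(t')$, so the polynomial $D(t(s))$ and its derivative vanish at $0$ and at $1$. Its degree is at most three, hence it is identically zero. Thus $t(s)\in T_0(Q)$ for $s\in[a,b]$.

For $k\in M_Q(t)$, the polynomial $D(t(s),t(s),e_k)$ has degree at most two and is non-negative on $[a,b]$ by Lemma \ref{signs}(i). It vanishes at the interior point $0$ and at $1$, so it is also identically zero. Therefore $M_Q(t(a))$ and $M_Q(t(b))$ contain $M_Q(t)$. It remains to apply the induction hypothesis to $t(a)$ and $t(b)$.

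(ii) If $v$ is not minimal, choose a secondary zero $v'\ne v$ with $P_+(v')\subset P_+(v)$, and define $v(s)$ and $[a,b]$ in the same way. For $D\in Q$, the quadratic $D(t,v(s),v(s))$ is non-negative on $[a,b]$ and vanishes at $0$ and $1$, hence everywhere. For $k\in M_Q(t,v)$, the affine function $D(t,v(s),e_k)$ is then non-negative on $[a,b]$ by Lemma \ref{signs}(iii). It vanishes at $0$, hence everywhere. Induction on $|P_+(v)|$ finishes the proof. $\blacksquare$

\vspace{2mm}
Our central object is the linear space
\begin{equation}\label{W}
W_Q:=\{D\in\mathcal S_3(p):D(\tau,\nu,e_k)=0\ \ \forall\tau\in Z_Q,\ \nu\in Z_Q(\tau),\ k\in M_Q(\tau,\nu)\},
\end{equation}
which contains $Q$. We also need the set $\ce_Q$ of tensors of the following four types:
\begin{equation}\label{E}
\begin{array}{lll}
\text{(a)}&[t],&t\in T;\\
\text{(b)}&[t,t,e_k],&t\in T_0(Q),\ k\in P;\\
\text{(c)}&[\tau,v,v],&\tau\in Z_Q,\ v\in T(M_Q(\tau));\\
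\text{(d)}&[\tau,\nu,e_k],&\tau\in Z_Q,\ \nu\in Z_Q(\tau),\ k\in M_Q(\tau).
\end{array}
\end{equation}

\begin{proposition}\label{all}
Let $t\in T_0(Q)$, $u\in T(M_Q(t))$, and $v\in T_0(Q,t)$. Then
\begin{enumerate}
\item[(i)] the tensors $[t,u,u]$ and $[t,v,e_k]$, $k\in M_Q(t)$, belong to $\cone\ce_Q$;
\item[(ii)] every $D\in W_Q$ satisfies $D(t,v,e_k)=0$ for all $k\in M_Q(t,v)$, and in particular
\begin{equation}\label{van}
D(t)=0,\qquad D(t,t,e_k)=0\ \ \forall k\in M_Q(t),\qquad D(t,v,v)=0 .
\end{equation}
\end{enumerate}
\end{proposition}
{\bf Proof.} Write $t=\sum_j\alpha_j\tau_j$ with $\alpha_j>0$, as in Lemma \ref{decomp}(i). Then $[t,u,u]=\sum_j\alpha_j[\tau_j,u,u]$ is a combination of tensors of type (c).

For $B\in Q$, the numbers $B(\tau_j,v,v)$ are non-negative by Lemma \ref{signs}(ii), and $\sum_j\alpha_jB(\tau_j,v,v)=0$. Hence $v\in T_0(Q,\tau_j)$ for every $j$. Lemma \ref{decomp}(ii) gives convex combinations $v=\sum_i\beta_{ji}\nu_{ji}$ with $\nu_{ji}\in Z_Q(\tau_j)$, so that
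$$[t,v,e_k]=\sum_{j,i}\alpha_j\beta_{ji}[\tau_j,\nu_{ji},e_k].$$
This proves (i). If $k\in M_Q(t,v)$, then the numbers $B(\tau_j,v,e_k)$ are non-negative by Lemma \ref{signs}(iii), and their weighted sum is zero. Thus $k\in M_Q(\tau_j,v)\subset M_Q(\tau_j,\nu_{ji})$, and every term above is orthogonal to $W_Q$. Relations (\ref{van}) follow from this and (\ref{incl}). $\blacksquare$

\section{Minimally active elements of a set $Q\subset\cc$}\label{S3}

We adapt a notion from \cite{KT}.

\begin{definition}
A form $A\in Q$ is a minimally active element of $Q$ if all the sets (\ref{sets}) are the same for $\{A\}$ and for $Q$.
\end{definition}

Every $A\in\relint Q$ is minimally active. Indeed, a linear functional that is non-negative on $Q$ and vanishes at $A$ vanishes on $Q$. By Lemma \ref{signs}, this applies in turn to the four lines of (\ref{sets}).

The purpose of this section is to show that a minimally active element dominates every form in $W_Q$. Throughout the section, tensors are regarded as linear functionals {\it on the space} $W_Q$, and identities between tensors mean identities between these functionals. With this convention, put
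$$G:=\cone\ce_Q,\qquad X(I):=\cl\{[t]:t\in\R^I_+\},\qquad Y(t,I):=\cl\{[t,v,v]:v\in\R^I_+\}.$$
We do not yet know that $G$ is closed.

\begin{theorem}\label{key}
Let $A$ be a minimally active element of $Q$. Then $X(P)\subset G$, and there is $\gamma>0$ such that $\|g\|\le\gamma g(A)$ for all $g\in X(P)$. In particular,
\begin{equation}\label{est}
|D(t)|\le\gamma\|D\|A(t)\qquad\forall D\in W_Q,\ \forall t\in\R^p_+ .
\end{equation}
\end{theorem}
{\bf Proof.} The proof has three steps.

\vspace{2mm}
{\bf Step 1: a compactness property of $G$.} Each $g\in\ce_Q$ satisfies $g(A)\ge0$ by Lemma \ref{signs}. Suppose that $g(A)=0$. Since $A$ is minimally active, in the cases (a)--(d) of (\ref{E}) we have, respectively,
$$t\in T_0(Q),\qquad k\in M_Q(t),\qquad v\in T_0(Q,\tau),\qquad k\in M_Q(\tau,\nu).$$
In each case $g$ vanishes on $W_Q$ by Proposition \ref{all}(ii). Consequently, $g(A)>0$ for every non-zero $g\in G$.

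Call a set {\it conic} if it is invariant under multiplication by non-negative numbers. The sets $X(I)$ and $Y(t,I)$ are closed and conic. If $C\subset G$ is closed and conic, compactness of its intersection with the unit sphere gives $\gamma>0$ such that
\begin{equation}\label{norm}
\|g\|\le\gamma g(A)\qquad\forall g\in C .
\end{equation}
It follows that
\begin{equation}\label{sum}
\cl(C_1+C_2)\subset G\quad\text{for all closed conic sets }C_1,C_2\subset G .
\end{equation}
Indeed, let $g_n^1+g_n^2$ converge, with $g_n^i\in C_i$. The non-negative numbers $g_n^i(A)$ are bounded, so both sequences are bounded by (\ref{norm}). Along a subsequence they converge in $C_1$ and $C_2$.

\vspace{2mm}
{\bf Step 2: $Y(t,I)\subset G$ for $t\in T_0(Q)$ and $I\subset M_Q(t)$.} We use induction on $|I|$, the case $I=\emptyset$ being trivial. Let
$$g=\lim\lambda_n[t,v_n,v_n],\qquad\lambda_n\ge0,\quad v_n\in T(I).$$
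Passing to a subsequence, assume that $v_n\to v$. If $A(t,v,v)>0$, then $\lambda_n$ converges to $\lambda:=g(A)/A(t,v,v)$, and $g=\lambda[t,v,v]\in G$ by Proposition \ref{all}(i).

Otherwise $v\in T_0(Q,t)$. As in the proof of \cite[Theorem 2]{KT}, subtract the largest multiple of this vector that preserves non-negativity. Along a subsequence, this gives
$$v_n=\theta_nv+w_n,\qquad\theta_n\ge0,\quad w_n\in\R_+^{I\setminus\{k_0\}},$$
with a fixed $k_0\in P_+(v)$. Since $[t,v,v]=0$ by (\ref{van}),
$$\lambda_n[t,v_n,v_n]=2\lambda_n\theta_n[t,v,w_n]+\lambda_n[t,w_n,w_n].$$
The first term lies in $\cone\{[t,v,e_k]:k\in I\}$. This cone is finitely generated, hence closed, and lies in $G$ by Proposition \ref{all}(i). The second term lies in $Y(t,I\setminus\{k_0\})$, which is contained in $G$ by induction. Thus $g\in G$ by (\ref{sum}).

\vspace{2mm}
{\bf Step 3: $X(I)\subset G$ for $I\subset P$.} Again we use induction on $|I|$, starting from $I=\emptyset$. Let
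$$g=\lim\lambda_n[t_n],\qquad\lambda_n\ge0,\quad t_n\in T(I),\quad t_n\to t .$$
If $A(t)>0$, then $\lambda_n$ converges and $g$ is a non-negative multiple of $[t]$.

Otherwise $t\in T_0(Q)$. Put $M:=M_Q(t)$ and split
$$t_n=x_n+\sum_{k\in I\setminus M}y_{nk}e_k,\qquad x_n\in\R_+^{I\cap M},\quad y_{nk}\ge0 .$$
Since $P_+(t)\subset I\cap M$, we have $x_n\to t$. As in Step 2, along a subsequence $x_n=\theta_nt+w_n$, where $\theta_n\ge0$, $w_n\in\R_+^{(I\cap M)\setminus\{k_0\}}$, and $k_0\in P_+(t)$ is fixed. By (\ref{van}), $[t]=0$ and $[t,t,w_n]=0$. Expanding $[t_n]-[x_n]$ and then $[x_n]$, we obtain
\begin{equation}\label{split}
\lambda_n[t_n]=\sum_{k\in I\setminus M}\lambda_ny_{nk}h_{nk}+3\lambda_n\theta_n[t,w_n,w_n]+\lambda_n[w_n],
\end{equation}
where
$$h_{nk}:=[t_n,t_n,e_k]+[t_n,x_n,e_k]+[x_n,x_n,e_k]\ \longrightarrow\ 3[t,t,e_k].$$

Evaluate (\ref{split}) at $A$. The left side converges, the last two terms are non-negative, and $h_{nk}(A)\to3A(t,t,e_k)>0$ because $k\notin M$. Hence the numbers $\lambda_ny_{nk}$ are bounded. Along a further subsequence, the sum over $k$ in (\ref{split}) converges to a non-negative combination $g'$ of tensors of type (b).

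The last two terms of (\ref{split}) lie in $Y(t,M)$ and $X(I\setminus\{k_0\})$. These sets are contained in $G$ by Step 2 and by induction. So (\ref{sum}) gives $g-g'\in G$, and therefore $g\in G$.

\vspace{2mm}
We have proved that $X(P)\subset G$. The remaining assertions follow from (\ref{norm}) with $C=X(P)$. $\blacksquare$

\begin{remark}
In \cite[Theorem 1]{KT}, the inequalities $t^\top Dt\ge0$ near the zeros are replaced by finitely many linear inequalities. This is impossible for cubic forms. For $p=2$, the face $\{t_2q(t):q\in\COP^2_2\}$ has the single zero $e_1$. Its element $t_2^3$ is positive on $T\setminus\{e_1\}$, so such a replacement would make the face polyhedral near $t_2^3$. But the forms $t_2(t_2-\varepsilon t_1)^2$, $\varepsilon>0$, generate distinct extreme rays.
\end{remark}

\section{Two representations of a face of the cone $\cc$}\label{S4}

Consider the cone
\begin{equation}\label{K}
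\ck_Q:=\cc\cap W_Q .
\end{equation}
We say that a subset $F$ of a convex cone $C$ is {\it exposed in $r$ steps} if there is a chain $C=F_0\supset\dots\supset F_r=F$ with $F_{j+1}=\{D\in F_j:g_j(D)=0\}$, where the linear functional $g_j$ is non-negative on $F_j$. We allow $g_j=0$. All members of such a chain are faces of $C$.

\begin{proposition}\label{isface}
The cone $\ck_Q$ is a face of $\cc$, exposed in four steps. Its span is $W_Q$, and every minimally active element of $Q$ lies in $\relint\ck_Q$.
\end{proposition}
{\bf Proof.} With $\tau$ running over $Z_Q$ and $\nu$ over $Z_Q(\tau)$, set
\begin{align*}
g_0(D)&:=\sum_\tau D(\tau),&g_1(D)&:=\sum_\tau\sum_{k\in M_Q(\tau)}D(\tau,\tau,e_k),\\
g_2(D)&:=\sum_{\tau,\nu}D(\tau,\nu,\nu),&g_3(D)&:=\sum_{\tau,\nu}\sum_{k\in M_Q(\tau,\nu)}D(\tau,\nu,e_k),
\end{align*}
and form the corresponding chain. By Lemma \ref{signs}, successively for $j=0,1,2,3$, each summand of $g_j$ is non-negative on $F_j$ and hence vanishes on $F_{j+1}$. Thus $F_4\subset\ck_Q$. The reverse inclusion follows from Proposition \ref{all}(ii).

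If $A$ is minimally active, then (\ref{est}) gives $A+D\in\ck_Q$ for all $D\in W_Q$ with $\|D\|\le1/\gamma$. This proves the last two assertions. $\blacksquare$

\vspace{2mm}
The second representation uses triangulations of $T$. The {\it Bernstein coefficients} of $D\in\mathcal S_d(p)$ on a triangulation are the numbers $D(u_1,\dots,u_d)$, where $u_1,\dots,u_d$ are vertices, possibly repeated, of one of its simplices. If they are all non-negative, then $D$ is copositive. Up to degree three, the converse holds for a suitable triangulation, whatever the zeros of $D$ are. By \cite{S}, it fails in degree four.

\begin{theorem}\label{bern}
\begin{enumerate}
\item[(i)] Let $d\in\{2,3\}$. For any finite family in $\COP^p_d$ there is a triangulation of $T$ on which all its members have non-negative Bernstein coefficients.
\item[(ii)] Let $A$ be a minimally active element of $Q\subset\cc$. There is a triangulation on which $A$ has non-negative Bernstein coefficients and such that $D\in W_Q$ if and only if every coefficient that vanishes for $A$ also vanishes for $D$.
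\end{enumerate}
\end{theorem}
{\bf Proof.} (i) Call a polytope $\Sigma\subset T$ {\it admissible} for $D$ if $D(u_1,\dots,u_d)\ge0$ for all $u_1,\dots,u_d\in\Sigma$. It suffices to check this at the vertices. Polytopes contained in an admissible one are admissible. Hence finite admissible covers of $T$ for several forms yield a common one by intersection. Cutting $T$ by all hyperplanes defining the polytopes of this cover, and triangulating the resulting complex, gives the required triangulation.

So we need a finite admissible cover for one form $D$. We treat $d=2$ first and then $d=3$, each by induction on the number of variables. The case of one variable is trivial. By compactness, it is enough to cover a neighbourhood in $T$ of each $t\in T$ by finitely many admissible polytopes. If $D(t)>0$, the intersection of $T$ with a small cube centred at $t$ is admissible. Assume now that $D(t)=0$.

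For $d=2$ we have $D(t,u)\ge0$ for all $u\in T$. By induction, the facets of $T$ are covered by finitely many admissible polytopes $\Sigma$. The polytopes $\conv(\{t\}\cup\Sigma)$ are admissible and cover $T$.

For $d=3$, put $M:=\{k:D(t,t,e_k)=0\}$. Suppose first that $M=P$. The bilinear form $D(t,\cdot,\cdot)$ is copositive by Lemma \ref{signs}(ii). Cover the facets of $T$ by finitely many polytopes $\Sigma$ that are admissible for both $D$ and $D(t,\cdot,\cdot)$. Since $D(t,t,\cdot)=0$, the polytopes $\conv(\{t\}\cup\Sigma)$ again form an admissible cover.

Suppose next that $M\ne P$. By induction, $T(M)$ has a finite admissible cover. Its members $\Sigma$ that contain $t$ cover a neighbourhood of $t$ in $T(M)$. Hence the polytopes
$$\Sigma':=\conv(\Sigma\cup\{e_k:k\notin M\})$$
cover a neighbourhood of $t$ in $T$. For $0<\varepsilon\le1$, so do their images under $u\mapsto u^\varepsilon:=t+\varepsilon(u-t)$, because $T-t$ coincides with a cone near the origin.

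Let $u,v,w$ be vertices of $\Sigma'$. If all three lie in $\Sigma$, then so do their images, and $D(u^\varepsilon,v^\varepsilon,w^\varepsilon)\ge0$. Otherwise one of them is $e_k$ with $k\notin M$, and by Lemma \ref{signs}(i),
$$D(u^\varepsilon,v^\varepsilon,w^\varepsilon)=\varepsilon D(t,t,u+v+w)+O(\varepsilon^2)>0$$
for small $\varepsilon$. So all the images are admissible for small $\varepsilon$.

(ii) Let $D_1,\dots,D_m$ be a basis of $W_Q$. By (\ref{est}), the forms $A\pm\varepsilon D_i$ are copositive for some $\varepsilon>0$. Apply (i) to these forms and $A$. A coefficient that vanishes for $A$ then vanishes for each $D_i$, and hence on $W_Q$. Conversely, suppose that all such coefficients vanish for $D$. For small $\delta>0$, the forms $A\pm\delta D$ have non-negative coefficients, so they are copositive. Their sum lies in the face $\ck_Q$. Thus both lie in $\ck_Q$, and $D\in W_Q$. $\blacksquare$

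\section{A representation of the dual cone to the face (\ref{K})}\label{S5}

Let $\ck_Q^*:=\{U\in\mathcal S_3(p):U\bullet D\ge0\ \forall D\in\ck_Q\}$. The following counterpart of \cite[Theorem 3]{KT} involves no closure.

\begin{theorem}\label{dual}
With $\ce_Q$ defined in (\ref{E}),
\begin{equation}\label{dualf}
\ck_Q^*=\cone\ce_Q+\spn\{[\tau,\nu,e_k]:\tau\in Z_Q,\ \nu\in Z_Q(\tau),\ k\in M_Q(\tau,\nu)\}.
\end{equation}
\end{theorem}
{\bf Proof.} The span in (\ref{dualf}) is $W_Q^\perp$. Every $D\in\ck_Q$ satisfies (\ref{van}), so Lemma \ref{signs} gives $U\bullet D\ge0$ for all $U\in\ce_Q$. Hence the right side lies in $\ck_Q^*$.

For the converse we may assume that $W_Q\ne\{0\}$. In the notation of section \ref{S3}, put
$$\Gamma:=\{g\in X(P):g(A)=1\}.$$
By Theorem \ref{key}, $\Gamma$ is a compact subset of $G$, and every non-zero element of $X(P)$ is a positive multiple of an element of $\Gamma$. Therefore
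$$\ck_Q=\{D\in W_Q:g(D)\ge0\ \forall g\in\Gamma\}.$$
The set $\conv\Gamma$ is compact and does not contain $0$, so $\cone\Gamma$ is closed. By the bipolar theorem, the restriction of any $U\in\ck_Q^*$ to $W_Q$ lies in $\cone\Gamma\subset G$. This means that $U\in\cone\ce_Q+W_Q^\perp$. $\blacksquare$

\section{The minimal face of $\cc$ containing a convex set}\label{S6}

\begin{theorem}\label{main}
Let $Q$ be a non-empty convex subset of $\cc$. Then $\face(Q,\cc)$ consists of the forms $D\in\cc$ that satisfy the finite system
\begin{equation}\label{system}
D(\tau,\nu,e_k)=0\qquad\forall\tau\in Z_Q,\ \forall\nu\in Z_Q(\tau),\ \forall k\in M_Q(\tau,\nu).
\end{equation}
The span of this face is the space of all solutions of (\ref{system}) in $\mathcal S_3(p)$, and its dual cone is given by (\ref{dualf}).
\end{theorem}
{\bf Proof.} By Proposition \ref{isface}, $\ck_Q$ is a face containing $Q$. Take $A\in\relint Q$. For $D\in\ck_Q$, estimate (\ref{est}) gives $\gamma\|D\|A-D\in\cc$, so every face containing $A$ contains $D$. Hence $\face(Q,\cc)=\ck_Q$. The other assertions follow from Proposition \ref{isface} and Theorem \ref{dual}. $\blacksquare$

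\vspace{2mm}
Taking for $Q$ a face or a single form, we get the following.

\begin{corollary}\label{every}
Every face $F$ of $\cc$ equals $\ck_F$. A non-zero form $A\in\cc$ generates an extreme ray if and only if the system (\ref{system}) for $Q=\{A\}$ has rank $\binom{p+2}{3}-1$.
\end{corollary}

Next we check that Theorem \ref{main} contains the theorem for matrices.

\begin{corollary}[{\cite[Theorem 4]{KT}}]\label{matrix}
For a non-empty convex set $Q\subset\COP^p_2$, the cone $\face(Q,\COP^p_2)$ consists of the copositive matrices that satisfy (\ref{KT}). Here a zero is minimal if its support contains the support of no other zero.
\end{corollary}
{\bf Proof.} Put $\widehat D(t):=3(\mathbf e^\top t)\,t^\top Dt$ and $\widehat Q:=\{\widehat D:D\in Q\}$. By (\ref{dom}), $D\in\face(Q,\COP^p_2)$ if and only if $\widehat D\in\face(\widehat Q,\cc)$. For $u,v,w\in T$,
$$\widehat D(u,v,w)=u^\top Dv+u^\top Dw+v^\top Dw .$$
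So $Q$ and $\widehat Q$ have the same zeros, and $M_{\widehat Q}(t)=M_Q(t)$.

Let $t,t'$ be zeros with $P_+(t')\subset P_+(t)$, and let $D\in Q$. For small $\varepsilon>0$, the quadratic form $D$ vanishes at $t-\varepsilon t'\ge0$, whence $Dt\ge\varepsilon Dt'\ge0$. Thus $M_Q(t')\supset M_Q(t)$, and the two notions of minimal zero agree.

If $\widehat D\in W_{\widehat Q}$, then (\ref{van}) implies (\ref{KT}). Conversely, any $D$ satisfying (\ref{KT}) has
$$\widehat D(\tau,v,e_k)=e_k^\top Dv\qquad\forall\tau\in Z_Q,\ v\in T(M_Q(\tau)),\ k\in M_Q(\tau).$$
Applied to $D\in Q$, this identity shows that $T_0(\widehat Q,\tau)$ is the set of zeros of $Q$ in $T(M_Q(\tau))$. Hence each $\nu\in Z_{\widehat Q}(\tau)$ lies in $Z_Q$, and $M_{\widehat Q}(\tau,\nu)=M_Q(\tau)\cap M_Q(\nu)$. The same identity now shows that (\ref{KT}) implies $\widehat D\in W_{\widehat Q}$. $\blacksquare$

\begin{remark}\label{example}
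Both new ingredients of section \ref{S2} are needed. Let $p=3$ and $Q=\{t_3(t_1-t_2)^2+t_3^3\}$. The zeros fill the edge $t_3=0$. On it $M_Q(t)=\{1,2\}$, except at $\tau=(e_1+e_2)/2$, where $M_Q(\tau)=P$. So $Z_Q=\{e_1,e_2,\tau\}$, and one finds $Z_Q(\tau)=\{e_1,e_2,e_3\}$. By Theorem \ref{main}, the minimal face consists of the forms $t_3\,q(t_1-t_2,t_3)$ with $q$ positive semidefinite.

The form $t_3(t_1+t_2)^2$ satisfies all equations attached to $e_1$ and $e_2$, the zeros with minimal support. The form $t_3^2(t_1+t_2)$ satisfies $D(t,t,e_k)=0$ for all zeros $t$ and all $k$. Both forms are copositive, and neither lies in the face.
\end{remark}

\begin{remark}
Theorem \ref{main} also describes the faces of the cone of cubic forms that are non-negative on any polyhedral cone $\{Rt:t\in\R^p_+\}$. Indeed, by (\ref{dom}), $D$ lies in the minimal face containing $Q$ if and only if $D\circ R$ lies in $\face(\{B\circ R:B\in Q\},\cc)$.
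\end{remark}

As an application, consider the problem
\begin{equation}\label{prob}
\min\ c(x)\quad\text{s.t. }\ \mathcal A(x):=A_0+\sum_{i=1}^nx_iA_i\in\cc,
\end{equation}
where $c:\R^n\to\R$ is convex and $A_i\in\mathcal S_3(p)$. Let $\mathcal D:=\mathcal A(\R^n)\cap\cc$. The next criterion requires no constraint qualification.

\begin{corollary}
A feasible point $x^0$ of (\ref{prob}) is optimal if and only if there is $U\in\cone\ce_{\mathcal D}+W_{\mathcal D}^\perp$ such that
$$U\bullet\mathcal A(x^0)=0,\qquad(U\bullet A_1,\dots,U\bullet A_n)^\top\in\partial c(x^0).$$
\end{corollary}
{\bf Proof.} The feasible set is $\mathcal A^{-1}(\ck_{\mathcal D})$. By Proposition \ref{isface}, the range of $\mathcal A$ meets $\relint\ck_{\mathcal D}$. Under this condition, the chain rule \cite[Theorem 23.9]{R} shows that the normal cone of the feasible set at $x^0$ is
$$\{-(U\bullet A_i)_{i=1}^n:\ U\in\ck_{\mathcal D}^*,\ U\bullet\mathcal A(x^0)=0\}.$$
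Since $c$ is finite and convex, $x^0$ is optimal exactly when this cone meets $-\partial c(x^0)$. Now apply Theorem \ref{dual}. $\blacksquare$

\section{On faces of the cones of copositive forms of higher degree}\label{S7}

Call a face $F$ of $\COP^p_d$ {\it multilinear} if
$$F=\{D\in\COP^p_d:D(v_1,\dots,v_d)=0\ \ \forall(v_1,\dots,v_d)\in V\}$$
for some $V\subset(\R^p)^d$. The set $V$ may be infinite, and its vectors need not be zeros or even non-negative. The systems (\ref{KT}) and (\ref{system}) are of this kind.

\begin{theorem}\label{sharp}
Let $p,d\ge2$. All faces of $\COP^p_d$ are multilinear if and only if $d\le3$ or $p=2$.
\end{theorem}
{\bf Proof.} The case $d\le3$ is covered by Corollaries \ref{every} and \ref{matrix}.

Let $p=2$. The face $\{0\}$ is multilinear. For another face $F$, take $A\in\relint F$. By (\ref{dom}), a copositive $D$ lies in $F$ if and only if, on the segment $T$, it vanishes to at least the same order as $A$ at each zero $t$ of $A$. These conditions have the form $D(t,\dots,t,l,\dots,l)=0$ with $l=e_2-e_1$.

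Let $p\ge3$ and $d\ge4$. Give the variables the increasing weights $\omega_1=0$, $\omega_2=1$, $\omega_3=2$, and $\omega_k=k+1$ for $k\ge4$. The weight of a monomial is the sum of the weights of its factors. There are three monomials of degree $d$ and weight four, and all three occur in
$$B(t):=t_1^{d-4}(t_1t_3-t_2^2)^2 .$$
Let $F$ be the set of $D\in\COP^p_d$ such that, as $s\downarrow0$,
$$D(s^{\omega_1}t_1,\dots,s^{\omega_p}t_p)=O(s^4)\ \ \forall t\in\R^p_+,\qquad D(s^{\omega_1},\dots,s^{\omega_p})=O(s^5),$$
where the arguments are the coordinates of a point. These conditions pass to sums and to copositive summands, so $F$ is a face. It contains $B$ and all monomials of weight at least five. It does not contain the copositive form $t_1^{d-2}t_3^2$.

Suppose that $g(D):=D(v_1,\dots,v_d)$ vanishes on $F$, with all $v_i\ne0$. Let $k_i$ be the largest index of a non-zero coordinate of $v_i$, and let $w$ be the weight of $\mu:=t_{k_1}\cdots t_{k_d}$. For any monomial,
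$$g(t_{l_1}\cdots t_{l_d})=\frac1{d!}\sum_\pi\prod_{i=1}^d(v_i)_{l_{\pi(i)}},$$
where $\pi$ runs over the permutations of $\{1,\dots,d\}$. A non-zero term requires $l_{\pi(i)}\le k_i$ for all $i$. Hence $g$ vanishes on every monomial of weight at least $w$ other than $\mu$. For $\mu$ itself, all non-zero terms equal $\prod_i(v_i)_{k_i}$, so $g(\mu)\ne0$.

If $w\ge5$, this contradicts $\mu\in F$. If $w=4$, it gives $g(B)\ne0$, again a contradiction. So $w\le3$, and then $g(t_1^{d-2}t_3^2)=0$. Thus every multilinear equation valid on $F$ is satisfied by a copositive form outside $F$, namely $t_1^{d-2}t_3^2$. Hence $F$ is not multilinear. $\blacksquare$

\vspace{2mm}
The number of exposing steps also separates degree three from the higher degrees.

\begin{theorem}\label{steps}
Every face of $\cc$ is exposed in four steps, and for $p\ge3$ some face is not exposed in three steps. For $d\ge4$, some face of $\COP^p_d$ is not exposed in $p-1$ steps.
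\end{theorem}
{\bf Proof.} The first assertion follows from Corollary \ref{every} and Proposition \ref{isface}.

For the lower bounds, let $F:=\face(\{A\},\COP^p_d)$. Suppose that $B_0,\dots,B_m$ are copositive, $B_m\notin F$, and for each $j<m$ and $\varepsilon>0$ there is $\gamma>0$ with
\begin{equation}\label{chain}
B_{j+1}\le\varepsilon B_j+\gamma A\quad\text{on }T .
\end{equation}
Then $F$ is not exposed in $m$ steps. Indeed, consider a chain $F_0\supset\dots\supset F_m=F$ with functionals $g_j$. We have $B_0\in F_0$. If $B_j\in F_j$, then both $B_{j+1}$ and $\varepsilon B_j+\gamma A-B_{j+1}$ lie in the face $F_j$. Since $g_j(A)=0$, this gives $0\le g_j(B_{j+1})\le\varepsilon g_j(B_j)$ for all $\varepsilon>0$, so $B_{j+1}\in F_{j+1}$. By induction $B_m\in F$, a contradiction.

For $d=3$, take $m=3$ and
$$A=t_2^3+t_1t_3^2,\quad B_0=t_1^3,\quad B_1=t_1^2t_2,\quad B_2=t_1t_2^2,\quad B_3=t_1t_2t_3 .$$
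Condition (\ref{chain}) follows from the inequalities
$$B_1\le\varepsilon B_0+\varepsilon^{-2}t_2^3,\qquad B_2\le\varepsilon B_1+\varepsilon^{-1}t_2^3,\qquad B_3\le\varepsilon B_2+\varepsilon^{-1}t_1t_3^2 .$$
At $t=(1,s^2,s^3,0,\dots,0)$ we have $A=2s^6$ and $B_3=s^5$. So $B_3\notin F$ by (\ref{dom}).

For $d=4$, take $m=p-1$ and
$$A=\sum_{j=1}^{m-1}(t_{j+1}t_p-t_j^2)^2+t_m^4,\qquad B_0=t_p^4,\qquad B_j=t_j^2t_p^2\quad(1\le j\le m).$$
On the neighbourhood of $e_p$ where $2t_j^2<\varepsilon t_p^2$ for all $j\le m$, we have $B_1\le\varepsilon B_0$ and
$$B_{j+1}\le2A+2t_j^4\le2A+\varepsilon B_j\qquad(1\le j<m).$$
On the rest of $T$, the form $A$ has a positive lower bound, since $e_p$ is its only zero. This proves (\ref{chain}). On the curve $t_p=1$, $t_j=s^{2^{j-1}}$ $(j\le m)$, we have $A=t_m^4$ and $B_m=t_m^2$, so $B_m\notin F$. For $d>4$, multiply all these forms by $(\mathbf e^\top t)^{d-4}$. $\blacksquare$

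\section{Conclusions}\label{S8}

The description of faces by minimal zeros, given for copositive matrices in \cite{DH,KT}, extends to cubic forms after two changes. Minimality of a zero must take into account which partial derivatives vanish there, and the zeros of the Hessian on the corresponding coordinates must be included. The resulting finite system determines the minimal face, its span and its dimension. Together with the formula for the dual cone, it gives a test for extreme rays and an optimality criterion without constraint qualifications.

With three or more variables, degree three is the largest degree in which multilinear equations describe all faces. It is also the largest degree in which the number of exposing steps is bounded independently of the number of variables.

\end{document}
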